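\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bA}{\bm{A}}
\newcommand{\bl}{\bm{\lambda}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}

\title{A local limit theorem at exponentially small scales\\ for the largest eigenvalues of stochastic block models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $c$ largest adjacency eigenvalues of a stochastic block model with $c$ communities are known to be asymptotically normal. We prove that the normal approximation, and its Edgeworth correction of any order, stays accurate on boxes with sides as small as $\exp(-d^{1-\varepsilon})$. Here $d\ge n^{\delta}$ is the order of the average degree. For dense graphs, the exponent $1$ is best possible. We also prove that the covariance converges, and we sharpen the known estimate of the mean.
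\end{abstract}

\section{Introduction.}

The largest adjacency eigenvalues of a network summarize its global structure. Ferguson and Meyer \cite{FM} use them for density estimation on sets of graphs: they fit mixtures of stochastic block models and describe the eigenvalues of each component by a normal density. Their analysis rests on a central limit theorem, \cite[Theorem 1]{FM}, which is due to Chakrabarty, Chakraborty and Hazra \cite{CCH}.

A central limit theorem only describes sets whose size is comparable to the standard deviation. The eigenvalues of a graph on $n$ vertices take finitely many values, so a description by a density must fail at some resolution. In this work, we ask how fine that resolution is. We consider edge densities of order $\omega$, where
\[
n^{-1+\delta}\le\omega\le 1
\]
for an arbitrary fixed $\delta>0$. This contains the range $n^{-2/3}\ll\omega\ll1$ of \cite{FM}.

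To first order, an eigenvalue is a linear function of the edge counts between communities, and these counts lie on a lattice. We show that the lattice leaves no trace, for two reasons: (1) paths of length $k$ smooth the eigenvalue at scales near $n^{-1}(n\omega)^{1-k}$, which handles all polynomial scales; (2) if the resolvent has no arithmetic structure at one scale, then it has none at a finer scale, and this step can be iterated down to scales exponentially small in $(n\omega)^{1-\varepsilon}$.

\section{State of the Art.}

F\"uredi and Koml\'os \cite{FK} proved that the largest eigenvalue of a dense Erd\H{o}s--R\'enyi graph is asymptotically normal. This was extended to polylogarithmic degrees in \cite{EKYY}, and to kernels of finite rank in \cite{CCH}. Related limit theorems appear in \cite{Tang,FFHL}, and moment bounds appear in \cite{LMZ}. All of these work at the scale of the fluctuations.

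Edgeworth corrections are known for neighboring statistics. Wei, Hu and Bai \cite{WHB} treat spiked sample covariance eigenvalues under a smoothness assumption on the entries. Xie and Zhang \cite{XZ} treat eigenvector entries, and observe that a second-order term can smooth out discrete noise. Both results concern distribution functions. Local limit theorems are known for triangle and clique counts \cite{GK,Ber,CHZ}, which are integer-valued polynomials of fixed degree.

At very small scales, the available results on eigenvalues are upper bounds. For a dense random symmetric matrix with a deterministic shift of polynomial norm, Nguyen \cite{Ng} showed that for every $B$ there is an $A$ such that the least singular value is below $n^{-A}$ with probability at most $n^{-B}$. For centered matrices with i.i.d.\ subgaussian entries, Campos, Jenssen, Michelen and Sahasrabudhe \cite{CJMS2}, improving on Vershynin \cite{Ver}, showed that it is below $t/\sqrt n$ with probability $O(t)+e^{-\Omega(n)}$. We know of no earlier local limit theorem for the largest eigenvalue, even for $G(n,1/2)$.

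\section{Main Contributions.}

We replace the convergence in distribution of \cite[Theorem 1]{FM} by a joint local limit theorem. It holds on boxes with sides down to $\exp(-(n\omega)^{1-\varepsilon})$, with an expansion to every order in $(n^2\omega)^{-1/2}$. For dense graphs, we show that $1-\varepsilon$ cannot be replaced by $1+\varepsilon$. We also prove the convergence of the covariance, which is taken as an assumption in \cite{FM}. Finally, in the range of \cite{FM}, we reduce the error in the mean from $O(\sqrt\omega)$ to $o(\sqrt\omega)$, so that an explicit centering can be used in the limit theorem.

Several of our tools are borrowed. The expansion in powers of the noise matrix is as in \cite{EKYY,CCH}, the entrywise eigenvector bound follows Mitra \cite{Mit}, and the cumulant method is classical \cite{SS}. At polynomial frequencies we use Berkowitz's combination of differencing and Taylor expansion \cite{Ber}. The reduction to decoupled quadratic forms in a resolvent follows \cite{CTV,Ver}. Sorting vectors by their first resonant frequency comes from \cite{RV}, and averaging over the vector comes from \cite{Tik}. Step 4 of Appendix \ref{app:structure} is a version, with polynomial losses, of the negative correlation and rank argument of \cite{CJMS1}.

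\section{Notations.}

$\bA$ denotes the adjacency matrix of a simple graph on $n$ vertices, and $\bl=(\lambda_1,\dots,\lambda_c)$ lists its $c$ largest eigenvalues in decreasing order. We write $|\cdot|$ for the Euclidean or Frobenius norm, $|\cdot|_\infty$ for the largest modulus of an entry, and $\|\cdot\|$ for the operator norm. A box is a product of $c$ intervals. The Fourier transform is $\hat g(t)=\int g(x)e^{\ii t\cdot x}dx$.

\subsection{Stochastic Block Models}

The vertices are split into $c$ communities of sizes $n_a$, where $|n_a-s_an|\le1$ and $\sum_a s_a=1$. Distinct vertices in communities $a$ and $b$ are joined independently with probability $\omega q_{ab}$, where $Q=(q_{ab})$ is symmetric. The matrix $M=(\sqrt{s_as_b}\,q_{ab})$ has eigenvalues $\nu_1\ge\dots\ge\nu_c$ and orthonormal eigenvectors $v_1,\dots,v_c$. We put $\nu_{c+1}=0$ and assume throughout that, for a fixed $\delta>0$,
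\begin{equation}\label{eq:ass}
n^{-1+\delta}\le\omega\le1,\qquad s_a\ge\delta,\qquad \delta\le q_{ab}\le1,\qquad \omega q_{ab}\le1-\delta,\qquad \nu_i-\nu_{i+1}\ge\delta .
\end{equation}
We set
\[
d=n\omega,\qquad N=n^2\omega,\qquad Z=\omega^{-1/2}(\bl-\E\bl),\qquad \Sigma_n=\Cov(Z),
\]
\[
\Sigma_{ij}=2\sum_{a,b}v_i(a)v_j(a)\,q_{ab}(1-\omega q_{ab})\,v_i(b)v_j(b).
\]
Observe that $t^T\Sigma t\ge2\delta^2|\sum_it_iv_iv_i^T|^2=2\delta^2|t|^2$.

The constants $C$, and those implicit in $O$, $\Omega$ and $\asymp$, depend only on $c$, $\delta$ and the fixed parameters of the statement at hand. We always take $n$ large in terms of these. A quantity is \emph{negligible} if it is $O(n^{-B})$ for every $B$.

\subsection{Edgeworth Densities}

\begin{definition}
Let $K_j(t)$ be the $j$-th cumulant of $t\cdot Z$. For an integer $r\ge0$, the Edgeworth density $\psi_r$ is defined by
\[
\hat\psi_r(t)=e^{-t^T\Sigma_nt/2}\sum_{l=0}^r[y^l]\exp\Big(\sum_{j\ge3}y^{j-2}\,\frac{\ii^jK_j(t)}{j!}\Big),
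\]
where $[y^l]$ extracts a coefficient of a formal power series. In particular, $\psi_0$ is the $\mathcal N(0,\Sigma_n)$ density.
\end{definition}

\section{The local distribution of the largest eigenvalues}

For $n^{-2/3}\ll\omega\ll1$, Theorem 1 and Corollary 1 of \cite{FM} state that $Z$ converges in distribution to a normal vector, and they determine $\E\lambda_i$ up to $O(\sqrt\omega)$. Our main result strengthens both conclusions.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:ass}, and fix $\varepsilon\in(0,1)$ and an integer $r\ge0$.
\begin{enumerate}
\item[(i)] For every box $\cR\subset\R^c$ whose sides all have length at least $\exp(-d^{1-\varepsilon})$,
\begin{equation}\label{eq:main}
\Big|\PP(Z\in\cR)-\int_\cR\psi_r\Big|\le C\,N^{-(r+1)/2}\min\{1,\vol\cR\}.
\end{equation}
\item[(ii)] $\Sigma_n=\Sigma+O(d^{-1/10})$. For each fixed $j\ge3$, the cumulants of $Z$ of order $j$ are $O(N^{1-j/2})$.
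\item[(iii)] For $1\le i\le c$,
\[
\E\lambda_i=n\omega\nu_i+\frac1{\nu_i}\sum_{a,b}v_i(a)^2q_{ab}s_b+O\Big(\omega+\frac1{n\omega}\Big).
\]
\end{enumerate}
\end{theorem}
\begin{proof}[Proof of Theorem \ref{thm:main}]
Parts (ii) and (iii) are proved in Appendix \ref{app:cum}, and part (i) in Appendix \ref{app:final}.
\end{proof}

The error in (iii) is $o(\sqrt\omega)$ whenever $n^{-2/3}\ll\omega\ll1$. The case $r=0$ of (i) already gives the following.

\begin{corollary}\label{cor:local}
The Kolmogorov distance between $Z$ and $\mathcal N(0,\Sigma_n)$ is $O(N^{-1/2})$. Uniformly over boxes inside a fixed ball with sides at least $\exp(-d^{1-\varepsilon})$,
\[
\PP(Z\in\cR)=\big(1+O(N^{-1/2})\big)\int_\cR\psi_0 .
\]
Moreover, $\sup_x\PP(\lambda_i=x)\le\exp(-d^{1-\varepsilon})$ for $1\le i\le c$.
\end{corollary}
\begin{proof}[Proof of Corollary \ref{cor:local}]
The first claim is \eqref{eq:main} for orthants. The second holds because $\psi_0$ is bounded below on a fixed ball. For the third, apply \eqref{eq:main} with $\varepsilon/2$ to a box with one side $\exp(-d^{1-\varepsilon/2})$ and the other sides $4n/\sqrt\omega$.
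\end{proof}

The resolution is limited by regular graphs, which produce an atom.

\begin{proposition}\label{prop:sharp}
If $c=1$, there is an integer $D$ with $\PP(\lambda_1=D)\ge e^{-2n\log n}$. Hence, when $\omega=n^{-o(1)}$, \eqref{eq:main} fails for some interval of length $\exp(-d^{1+\varepsilon})$.
\end{proposition}
\begin{proof}[Proof of Proposition \ref{prop:sharp}]
Let $D$ be an even integer within $1$ of the expected degree. The number of edges is binomial, and consecutive probabilities have ratio $1+o(1)$ within distance $n$ of the mean. So it equals $nD/2$ with probability at least $n^{-2}2^{-n}$.

Among the at most $n^n$ degree sequences with sum $nD$, the constant one is the most likely. Indeed, suppose $\deg u\ge\deg u'+2$. Fix the graph except for the way in which the $k$ other vertices adjacent to exactly one of $u,u'$ are shared between the two. If $u$ receives $a$ of them, then $a-1\ge k/2$, so $\binom k{a-1}\ge\binom ka$. Thus moving one unit of degree from $u$ to $u'$ does not decrease the probability. The graph is therefore $D$-regular with probability at least $n^{-n-2}2^{-n}$, and then $\lambda_1=D$.
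\end{proof}

\section{Random parameter stochastic block models}

In the model of \cite{FM}, the block densities are first drawn from a distribution $J$. Theorem \ref{thm:main} gives a precise sense in which the resulting eigenvalues have a density. Write $m(Q)$, $\Sigma(Q)$ and $\psi_r^Q$ for $\E\bl$, $\Sigma$ and $\psi_r$ when the parameter is $Q$.

\begin{corollary}\label{cor:J}
Let $Q\sim J$, where \eqref{eq:ass} holds almost surely, and let
\[
h_r(x)=\int\omega^{-c/2}\,\psi_r^Q\Big(\frac{x-m(Q)}{\sqrt\omega}\Big)\,J(dQ).
\]
For every box with sides at least $\exp(-d^{1-\varepsilon})$,
\[
\Big|\PP(\bl\in\cR)-\int_\cR h_r\Big|\le CN^{-(r+1)/2}\min\{1,\omega^{-c/2}\vol\cR\}.
\]
Furthermore, $\Cov(\bl)=\Cov_J(m(Q))+\omega\,\E_J\Sigma(Q)+O(\omega d^{-1/10})$.
\end{corollary}
\begin{proof}[Proof of Corollary \ref{cor:J}]
The constants in Theorem \ref{thm:main} are uniform in $Q$. Integrate (i) against $J$, and combine (ii) with the law of total covariance.
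\end{proof}

\section{Conclusions}

The largest eigenvalues of a stochastic block model behave as if they had a smooth density, far below every polynomial scale. For dense graphs, Theorem \ref{thm:main} and Proposition \ref{prop:sharp} place the limit of this description at the scale $\exp(-n^{1+o(1)})$. When $\omega$ is polynomially small, we do not claim that our exponent is optimal. We also do not treat polylogarithmic degrees or general kernels of finite rank, for which \cite{CCH} provides a central limit theorem.

\newpage
\appendix
\begin{center}\textbf{Appendix}\end{center}

Appendices \ref{app:classic} and \ref{app:pert} collect standard facts and perturbation estimates. Appendices \ref{app:cum} and \ref{app:poly} control the characteristic function at low and at polynomial frequencies. Appendix \ref{app:structure} rules out arithmetic structure in the resolvent. Appendix \ref{app:scale} uses this to compare exponentially small scales with polynomial ones, and Appendix \ref{app:final} concludes. Throughout, $\gamma=\varepsilon/5$.

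\section{Classical results}\label{app:classic}

Besides textbook concentration and matrix inequalities, we use the following.

\begin{enumerate}
\item[(F1)] \cite[Corollary 3.12, Remark 3.13]{BvH} Let $X$ be a symmetric $n\times n$ matrix whose entries on and above the diagonal are independent, centered and bounded by $1$. If $\max_x\sum_y\E X_{xy}^2\le D$, then $\PP(\|X\|>C\sqrt D)\le ne^{-D}$.
\item[(F2)] Let $y_1,\dots,y_k$ be independent, and let $y_l^0,y_l^1$ be independent copies of $y_l$. For bounded $g$, applying Cauchy--Schwarz $k$ times gives
\[
|\E g|^{2^k}\le\E\prod_{w\in\{0,1\}^k}\mathcal C^{w_1+\dots+w_k}g(y_1^{w_1},\dots,y_k^{w_k}),
\]
where $\mathcal C$ is complex conjugation. In particular, $|\E e^{\ii f}|^{2^k}\le\E e^{\ii\nabla f}$, where $\nabla f$ is the alternating sum of $f$ over these $2^k$ corners.
\item[(F3)] \cite[Theorem 9.21]{OD} A polynomial $f$ of degree $K$ in fair bits satisfies $\|f\|_{L^q}\le(q-1)^{K/2}\|f\|_{L^2}$ for $q\ge2$.
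\item[(F4)] \cite{LS} The joint cumulant of $j$ products of random variables is a sum over the partitions of the factors that connect all $j$ products. Each partition contributes the product of the joint cumulants of its blocks.
\item[(F5)] If $f\ge0$ is a $1$-Lipschitz function of a standard Gaussian vector and $0<\beta\le1/2$, then $\E e^{-\beta f^2}\le Ce^{-\beta\E f^2/4}$. This follows from $(\E f)^2\ge\E f^2-1$ and $\PP(f\le\E f/2)\le e^{-(\E f)^2/8}$.
\end{enumerate}

We will also generate the graph in two stages. Declare pairs of vertices \emph{free} independently, with a probability $\beta\le\delta\omega$. A free pair is an edge with probability $1/2$. Any other pair is an edge with probability $(\omega q_{ab}-\beta/2)/(1-\beta)$, which lies in $[0,1]$ by \eqref{eq:ass}.

\section{Perturbation estimates}\label{app:pert}

Let $P$ be the $n\times n$ matrix with entries $\omega q_{ab}$, including on the diagonal, and let $W=\bA-P$. Then $P=d\sum_{i=1}^c\theta_ie_ie_i^T$ with $\theta_i=\nu_i+O(1/n)$. The vectors $e_i$ are orthonormal, and $e_i$ takes the constant value $(v_i(a)+O(1/n))/\sqrt{n_a}$ on community $a$.

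Call a real symmetric matrix $W$ \emph{good} if
\[
\|W\|\le L\sqrt d,\qquad \max_x\sum_y|W_{xy}|\le Ld,\qquad \max_i|We_i|_\infty\le Ld^{1-\gamma}n^{-1/2}.
\]
By (F1) and Bernstein's inequality, we can fix a constant $L$ such that
\begin{equation}\label{eq:good}
\PP(W\text{ is not good})\le\exp(-\Omega(d^{1-2\gamma})).
\end{equation}
Changing a bounded number of entries by at most $1$ only enlarges $L$, and the next lemma holds for every fixed $L$.

Let $\tilde e_i$ be the $i$-th unit eigenvector of $\bA=P+W$, with $\tilde e_i\cdot e_i\ge0$. For a pair $h=\{x,y\}$, let $E_h$ be the adjacency matrix of the single edge $h$, and let $\partial_h$ be the derivative in the direction $E_h$. Put $X_j^{ab}=e_a^T(W/d)^je_b$.

\begin{lemma}\label{lem:pert}
Fix $B$ and $k$. The following hold for all good $W$.
\begin{enumerate}
\item[(a)] $|\lambda_i-\Lambda_i|\le n^{-B}$, where $\Lambda_i/d$ is a deterministic polynomial of bounded degree and bounded coefficients in the $X_j^{ab}$ with $j\le C$. Each $\tilde e_i(u)^2$ is within $n^{-B}$ of a deterministic polynomial in the entries of $W$, of bounded degree and with coefficients at most $n^C$.
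\item[(b)] $|\tilde e_i-e_i|_\infty=O(d^{-\gamma}n^{-1/2})$.
\item[(c)] With $\pi$ ranging over the permutations of $\{1,\dots,k\}$,
\[
\partial_{h_1}\cdots\partial_{h_k}\lambda_i=(d\theta_i)^{1-k}\sum_\pi e_i^TE_{h_{\pi(1)}}\cdots E_{h_{\pi(k)}}e_i+O(n^{-1}d^{1-k-\gamma}).
\]
\end{enumerate}
\end{lemma}
\begin{proof}[Proof of Lemma \ref{lem:pert}]
Let $\Gamma$ be the circle $|z-d\theta_i|=\delta d/4$, and let $\oint$ denote the integral over $\Gamma$ divided by $2\pi\ii$. By Weyl's inequality, $\lambda_i=d\theta_i+O(\sqrt d)$ is the only eigenvalue inside $\Gamma$, and $R=(z-\bA)^{-1}$ has norm $O(1/d)$ on $\Gamma$.

(a) We have $\lambda_i=\oint z\tr R$ and $\tilde e_i\tilde e_i^T=\oint R$. Expand $R=\sum_lR_0(WR_0)^l$, where
\[
R_0=(z-P)^{-1}=z^{-1}+\sum_a\big((z-d\theta_a)^{-1}-z^{-1}\big)e_ae_a^T.
\]
Since $\|WR_0\|=O(n^{-\delta/2})$, a bounded number of terms gives accuracy $n^{-B}$. In the $l$-th term for $\lambda_i$, the part $z^{-l}\tr W^l$ integrates to zero. Every other part integrates to $O(d)$ times a monomial in the $X_j^{ab}$ of \emph{weight} $l$, meaning that its indices $j$ sum to $l$.

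(b) For $z$ on or inside $\Gamma$ and $l\ge1$,
\[
|(W/z)^le_a|_\infty\le\min\{C^ld^{-\gamma}n^{-1/2},\,(C/\sqrt d)^l\}.
\]
Use the first bound for $l\le3/\delta$ and the second for larger $l$. With $G=(z-W)^{-1}$, this gives $|zGe_a-e_a|_\infty=O(d^{-\gamma}n^{-1/2})$. Now $\tilde e_i=(\lambda_i-W)^{-1}P\tilde e_i$. By the Davis--Kahan theorem, $P\tilde e_i/\lambda_i=e_i+\sum_aO(d^{-1/2})e_a$, and (b) follows.

(c) On $\Gamma$ we have $G=z^{-1}+z^{-2}W+z^{-2}W^2G$. We only use (c) when the entries of $W$ are bounded by $1$, and we include this in its hypothesis. Then $G-z^{-1}$ has entries $O(d^{-2})$. By the bound on $Ge_a$, the matrix $R-G=G(P+PRP)G$ has entries $O(1/(nd))$. Hence
\[
R=\frac{\tilde e_i\tilde e_i^T}{z-\lambda_i}+R^\perp,
\]
where $R^\perp$ is holomorphic inside $\Gamma$ and $|R^\perp-z^{-1}|_\infty=O(d^{-2})$ on $\Gamma$.

Differentiating $\partial_{h_1}\lambda_i=\oint\tr(E_{h_1}R)$ expresses the derivative in (c) as the sum of $\oint\tr(E_{h_{\pi(1)}}R\cdots E_{h_{\pi(k)}}R)$ over the $\pi$ that fix $1$. Insert the decomposition of $R$. Terms with no pole vanish, and terms with two or more poles are $O(n^{-2}d^{1-k})$. Terms with one pole add up to
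\[
\lambda_i^{1-k}\sum_\pi\tilde e_i^TE_{h_{\pi(1)}}\cdots E_{h_{\pi(k)}}\tilde e_i+O(n^{-1}d^{-k}),
\]
where $\pi$ now ranges over all permutations. We conclude with (b).
\end{proof}

\section{Cumulants and low frequencies}\label{app:cum}

\begin{lemma}\label{lem:cum}
Let $\Lambda=(\Lambda_1,\dots,\Lambda_c)$ be as in Lemma \ref{lem:pert}, and let $F=\omega^{-1/2}(\Lambda-\E\Lambda)$. For every unit vector $u$ and every $j\ge2$, the $j$-th cumulant of $u\cdot F$ has modulus at most $(Cj)^{Cj}N^{1-j/2}$, with $C$ independent of $j$.
\end{lemma}
\begin{proof}[Proof of Lemma \ref{lem:cum}]
First take $j\ge1$ of the variables $X_l^{ab}$, whose indices $l$ sum to $\ell\le Cj$. Expand each as a sum over walks of length $l$, with coefficients $O(n^{-1}d^{-l})$. Loops contribute bounded deterministic factors.

The joint cumulant of $j$ walks vanishes if they split into two groups with no common non-loop edge. Otherwise their union is connected, and has $p\le\ell-(j-1)$ distinct non-loop edges and at most $p+1$ vertices. There are at most $(Cj)^{Cj}n^{p+1}$ such families. By the moment formula for cumulants and $\E|W_{xy}|\le2\omega$, each has cumulant at most $(Cj)^{Cj}\omega^p$. The joint cumulant of the $j$ variables is therefore at most
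\[
(Cj)^{Cj}\,n^{1-j}d^{-\ell}d^{\ell-j+1}=(Cj)^{Cj}N^{1-j}.
\]
A partition that connects $j$ products has block sizes $b$ with $\sum(b-1)\ge j-1$. By (F4), the same bound thus holds for $j$ monomials of bounded degree. Finally, $d/\sqrt\omega=\sqrt N$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii) and (iii)]
Both $\bl$ and $\Lambda$ are always bounded by $n^C$. So \eqref{eq:good} gives $\|Z-F\|_{L^j}=O(n^{1-B})$ for fixed $j$, and the cumulant bound follows from Lemma \ref{lem:cum}.

By Lemma \ref{lem:pert}(c) with $k=1$, flipping one edge changes $\lambda_i-e_i^TWe_i$ by $O(d^{-\gamma}/n)$ when $W$ is good. By the Efron--Stein inequality, this difference has variance $O(\omega d^{-2\gamma})$. A direct computation gives $\Cov(e_i^TWe_i,e_j^TWe_j)=\omega\Sigma_{ij}+O(\omega/n)$. Taking $\varepsilon=1/2$ proves (ii).

For (iii), second-order perturbation theory identifies the terms of weight at most $2$ in $\Lambda_i/d$. They are $\theta_i+X_1^{ii}+X_2^{ii}/\theta_i$ plus a quadratic form in the $X_1^{ab}$. We have
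\[
d\theta_i=d\nu_i+O(\omega),\qquad d\,\E X_1^{ii}=O(\omega),\qquad d\,\E X_2^{ii}=\sum_{a,b}v_i(a)^2q_{ab}s_b+O(\omega).
\]
Every other monomial has expectation $O(d^{-2})$. For weight at least $4$, use $X_j^{ab}=O(d^{-j/2})$ for good $W$. For monomials of weight $2$ or $3$ that contain some $X_1^{ab}$, use in addition $\E(X_1^{ab})^2=O(1/N)=O(d^{-2})$. For $X_3^{ab}$, a walk with nonzero expectation has at most one distinct non-loop edge.
\end{proof}

Let $\varphi(t)=\E e^{\ii t\cdot Z}$.

\begin{lemma}\label{lem:low}
For every $r$ there is $\sigma\in(0,1)$ with $\int_{|t|\le n^\sigma}|\varphi-\hat\psi_r|=O(N^{-(r+1)/2})$.
\end{lemma}
\begin{proof}[Proof of Lemma \ref{lem:low}]
Taking $B$ large in terms of $r$, we may replace $Z$ by $F$ in both $\varphi$ and $\psi_r$. Let $\kappa_j$ be the cumulants of $u\cdot F$ for a unit vector $u$. Put $p=2\lceil n^{4\sigma}\rceil$ and $g(z)=\exp(\sum_{j=2}^p\kappa_jz^j/j!)$. If $\sigma$ is small, Lemma \ref{lem:cum} gives
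\[
|\kappa_jz^j|\le N^{-(j-2)/4}\qquad(3\le j\le p,\ |z|\le\sqrt p).
\]
So $|g|\le e^{Cp}$ on this disc, and the $j$-th Taylor coefficient of $g$ is at most $e^{Cp}p^{-j/2}$. For $j\le p$, this coefficient equals $\E(u\cdot F)^j/j!$. Since $p$ is even, Taylor's theorem gives, for $0\le y\le n^\sigma$,
\[
|\E e^{\ii yu\cdot F}-g(\ii y)|\le3e^{Cp}(y/\sqrt p)^p,
\]
which is negligible.

In the exponent of $g(\ii y)$, the terms with $j\ge2r+4$ sum to $O(N^{-(r+1)/2})$. Each other term with $j\ge3$ is bounded, and is $O(N^{1-j/2}y^j)$. Also $\kappa_2\ge\delta^2$ by (ii). Expanding the exponential gives
\[
|g(\ii y)-\hat\psi_r(yu)|\le CN^{-(r+1)/2}(1+y)^Ce^{-\delta^2y^2/2}.\qedhere
\]
\end{proof}

\section{Polynomial frequencies}\label{app:poly}

\begin{lemma}\label{lem:poly}
Fix $\sigma,A>0$. Then $\E e^{\ii t\cdot\bl}$ is negligible, uniformly for $n^\sigma\omega^{-1/2}\le|t|\le n^A$.
\end{lemma}
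\begin{proof}[Proof of Lemma \ref{lem:poly}]
Let $\mu=n^{\sigma'}$ with $0<\sigma'<\sigma$. Let $k\ge1$ be least such that
\[
\alpha:=|t|/(nd^{k-1})\le1/\mu .
\]
Then $k$ is bounded in terms of $A$ and $\delta$, and we take $\sigma'$ so small that $\mu^{5k}\le d^\gamma$. By Lemma \ref{lem:pert}(a) with $B$ large, it suffices to treat $f=t\cdot\Lambda$.

\medskip\noindent\textbf{Step 1: Choice of edges.}
The function $g(x,y)=n\sum_i(t_i/|t|)\theta_i^{1-k}e_i(x)e_i(y)$ is bounded and depends only on the communities of $x$ and $y$. By orthonormality, its mean square is $\asymp1$. So there are disjoint vertex sets $U_0,\dots,U_k$ of size $\asymp n$ such that $g$ equals a constant $g_*$ on $U_0\times U_k$, with $|g_*|\asymp1$.

Declare pairs free with probability $\delta\omega$. Outside a negligible event, each vertex has $\Omega(d)$ free pairs into each $U_l$. Using only the set of free pairs, we greedily choose $m$ edge-disjoint \emph{gadgets} made of free pairs.
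\begin{itemize}
\item If $k=1$, a gadget is one pair between $U_0$ and $U_1$, and $m=\lceil\mu/\alpha^2\rceil$. This is possible because $\alpha\ge n^\sigma N^{-1/2}$, so $m=o(N)$. Put $D=1$.
\item If $k\ge2$, put $m=\lceil\mu^5\rceil$ and $D=\lceil1/(\mu^2\alpha)\rceil$. Both are $o(d)$, since $\alpha>1/(\mu d)$. Take $m$ vertex-disjoint paths $x_1,\dots,x_{k-1}$ with $x_l\in U_l$. Complete each to a gadget by joining $x_1$ to $D$ vertices of $U_0$ and $x_{k-1}$ to $D$ vertices of $U_k$.
\end{itemize}
In both cases,
\begin{equation}\label{eq:gadget}
\alpha D=o(1),\qquad m\alpha^2D^2\ge\mu,\qquad m^k\alpha^2D^2=O(d^\gamma).
\end{equation}
Condition on the free pairs and on all entries outside the gadgets. By Markov's inequality, we may assume that the conditional probability that $W$ is not good is negligible. What remains random is a family of fair bits in $k$ layers, where layer $l$ joins $U_{l-1}$ to $U_l$. We apply (F2) to these layers.

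\medskip\noindent\textbf{Step 2: The main term.}
Let $f_0=2\alpha g_*\sum\bA_{x_0x_1}\cdots\bA_{x_{k-1}x_k}$, summed over the paths in the gadgets with $x_l\in U_l$. Then $\nabla f_0=\sum_{j\le m}Y_j$, with one independent symmetric variable per gadget. Each $Y_j$ is $2\alpha g_*$ times a product of $k$ independent sums of differences of bits. Thus $\E Y_j^2\asymp\alpha^2D^2$ and $\E Y_j^4=O(\alpha^4D^4)$. By \eqref{eq:gadget},
\begin{equation}\label{eq:Yj}
0\le\E e^{\ii Y_j}\le\exp(-\Omega(\alpha^2D^2)).
\end{equation}

\medskip\noindent\textbf{Step 3: The remainder.}
Pick one bit from each layer; there are $m^kD^2$ choices. The corresponding mixed difference of $t\cdot\bl$ is the integral of its mixed derivative over a unit cube. The main term in Lemma \ref{lem:pert}(c) vanishes unless the chosen pairs form a path from $U_0$ to $U_k$, in which case it contributes $2\alpha g_*$. So the mixed difference of $f-f_0$ is $O(\alpha d^{-\gamma})$ when $W$ is good.

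The operator $\nabla$ kills the Walsh characters that miss a layer, and maps the others to orthogonal functions of squared norm $2^k$. By Parseval's identity, $\rho=\nabla(f-f_0)$ therefore satisfies
\[
\E\rho^2\le Cm^kD^2\alpha^2d^{-2\gamma}=O(d^{-\gamma}).
\]
Since $\rho$ has bounded degree, (F3) gives, for every fixed $q$,
\[
\E e^{\ii\nabla f}=\sum_{l<q}\frac{\ii^l}{l!}\,\E\big[\rho^le^{\ii\sum_jY_j}\big]+O(d^{-\gamma q/2}).
\]
Each $\rho^l$ is a combination of at most $n^C$ Walsh characters, with bounded coefficients. Each character involves a bounded number of gadgets. By \eqref{eq:gadget} and \eqref{eq:Yj}, the other gadgets contribute a factor $e^{-\Omega(\mu)}$. As $q$ is arbitrary, the lemma follows.
\end{proof}

\section{Arithmetic structure of the resolvent}\label{app:structure}

For a real vector $y$, put $\cE(y)=\sum_j(1-\cos y_j)$. This measures the distance from $y$ to the lattice of multiples of $2\pi$. The function $\sqrt{\cE}$ is even and subadditive, and $\sqrt{\cE(y)}\le|y|$.

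Let $\cU$ contain one vertex from each community. A prime on a matrix means that the rows and columns in $\cU$ are deleted. Fix real numbers $x_i$ with $|x_i-d\theta_i|\le\delta d/8$.

\begin{proposition}\label{prop:structure}
There are constants $A_0$ and $\kappa\in(0,\delta)$ with the following property. Put $T_0=n^{A_0}$ and $T_1=\exp(d^{1-2\gamma})$. Let $z_1,\dots,z_c\in\R^{n-c}$ be the columns of a deterministic matrix with at most $3c$ distinct rows, and suppose $1/2\le|z_i|\le n^4$. Let $V$ be the matrix with columns $(x_i-W')^{-1}z_i$. Then
\[
\PP\big(\|W'\|\le L\sqrt d,\ \text{and }\cE(V\tau)<\kappa n\text{ for some }\tau\in\R^c\text{ with }T_0\le|\tau|\le T_1\big)\le\exp(-d^{1-\gamma}).
\]
\end{proposition}

Step 1 of the proof treats $|\tau|\le n^2T_0$. Steps 2 to 4 double the range of $\tau$ repeatedly. Note that $|V|\le n^4$ when $\|W'\|\le L\sqrt d$.

\begin{proof}[Proof of Proposition \ref{prop:structure}]
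\textbf{Step 1: The initial range.}
Fix $\tau$ with $T_0\le|\tau|\le n^2T_0$. Define $a$ by $\max_i|\tau_i||z_i|=\sqrt n\,d^a$, so that $A_0-1\le a\le(A_0+6)/\delta$. Put $w_k=\sum_i\tau_ix_i^{-k-1}z_i$. If $A_0$ is large, there are $c$ consecutive integers $k\ge2/\delta$ with
\[
1-\gamma/2\le2-2(a-1)/k\le1-\gamma/4 .
\]
The numbers $d/x_i$ are of order $1$ and separated. Inverting a Vandermonde matrix shows that one of these $k$ has $|w_k|\asymp\sqrt n\,d^{a-k-1}$. Fix this $k$, which is bounded. For a small constant $\ell>0$, define $D$ by $D^{k/2}|w_k|=\ell\sqrt n$. Then $D=\Omega(d^{1-\gamma/2})$, $D=o(d)$ and $D^k\ge n$.

Choose disjoint sets $U_0,\dots,U_k$ of size $\lfloor(n-c)/(k+1)\rfloor$. Since $w_k$ takes at most $3c$ values, we can arrange that its entries have a constant modulus $\sigma_0$ on a set $J_0\subset U_0$, with $\sigma_0^2|J_0|=\Omega(|w_k|^2)$.

Declare the pairs between $U_{l-1}$ and $U_l$ free with probability $D/n$, and take two copies of the bits in each layer. Their difference is a symmetric matrix $\Delta_l$. The $\Delta_l$ are independent, and their entries in the layer are independent and equal to $\pm1$ with probability $D/(4n)$ each. By (F1), $\|\Delta_l\|\le C\sqrt D$ except with probability $ne^{-D}$.

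Let $y_l$ be the restriction of $\Delta_l\cdots\Delta_1w_k$ to $U_l$. Suppose that the entries of $y_{l-1}$ have modulus at least $\sigma_{l-1}$ on a nonempty set $J_{l-1}$, and put $\mu=D|J_{l-1}|/n$. With probability $\Omega(\min\{1,\mu\})$, a row of $\Delta_l$ indexed by $U_l$ has $\Omega(\max\{1,\mu\})$ nonzero entries in $J_{l-1}$. Given the support of such a row, the Paley--Zygmund inequality shows that, with probability at least $3/16$, the corresponding entry of $y_l$ has modulus $\Omega(\sigma_{l-1}\max\{1,\mu\}^{1/2})$. The rows are independent. So, except with probability $e^{-\Omega(D)}$, the entries of $y_l$ have modulus at least $\sigma_l$ on a set $J_l$, where
\[
|J_l|=\Omega(\min\{n,D|J_{l-1}|\}),\qquad\sigma_l^2|J_l|=\Omega(D\sigma_{l-1}^2|J_{l-1}|).
\]
Hence $y_k$ has $\Omega(n)$ entries of modulus $\Omega(\ell)$. On the other hand, $|y_k|^2\le C\ell^2n$. These constants do not depend on $\ell$. For $\ell$ small, half of those entries have modulus at most $1$. Fixing such an $\ell$, we get $\cE(y_k)=\Omega(n)$.

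Suppose now that $\|W'\|\le L\sqrt d$ at all $2^k$ corners. On their convex hull, $G_i=(x_i-W')^{-1}$ is within $O(d^{-3/2})$ of $x_i^{-1}$ in operator norm. The vector $\nabla(V\tau)$ is the integral over a unit cube of
\[
\sum_i\tau_i\sum_\pi G_i\Delta_{\pi(1)}G_i\cdots\Delta_{\pi(k)}G_iz_i .
\]
It is therefore within $O(\sqrt{n/d})$ of $\sum_\pi\Delta_{\pi(1)}\cdots\Delta_{\pi(k)}w_k$, whose restriction to $U_k$ is $y_k$. So $\cE(\nabla(V\tau))=\Omega(n)$. If $\kappa$ is small, subadditivity shows that $\cE(V\tau)<2\kappa n$ cannot hold at every corner.

Apply (F2) to the indicator of the event below, conditionally on everything except the free bits, and then apply Jensen's inequality. This gives
\[
\PP\big(\|W'\|\le L\sqrt d,\ \cE(V\tau)<2\kappa n\big)\le\exp(-\Omega(d^{1-\gamma/2})).
\]
A union bound over an $n^{-4}$-net gives the same estimate for all $T_0\le|\tau|\le n^2T_0$ at once, with $\kappa$ in place of $2\kappa$. We fix $\kappa<\min\{\delta,1/20\}$.

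\medskip\noindent\textbf{Step 2: Doubling the range.}
Let $n^2T_0\le T\le T_1$. Let $\mathcal B_T$ be the event that $\|W'\|\le L\sqrt d$, that $\cE(V\tau)\ge\kappa n$ for all $T_0\le|\tau|\le T$, and that $\cE(V\tau^*)<\kappa n$ for some $T\le|\tau^*|\le2T$. Fewer than $n$ doublings are needed, so it suffices to prove $\PP(\mathcal B_T)\le e^{-\Omega(n)}$. Put
\[
m=\lceil nd^{-\gamma}\rceil,\qquad\eta=\sqrt d/T,\qquad\beta=\delta^2\omega/2 .
\]
Then $\log T=o(\beta m)$ and $m\log n=o(n)$. Every off-diagonal entry satisfies
\begin{equation}\label{eq:cf}
|\E e^{\ii tW_{jl}}|\le1-\beta(1-\cos t)\le e^{-\beta(1-\cos t)}.
\end{equation}

Let $\tilde V$ have columns $(x_i-W')^{-1}(z_i+\eta\xi_i)$, with independent standard Gaussian vectors $\xi_i$. Given $\mathcal B_T$, with probability at least $1/2$ we have $|(\tilde V-V)\tau|=O(\sqrt{n/d})=o(\sqrt m)$ for all $|\tau|\le2T$.

Write $V_j$ for a row of $V$, and $V_S$ for the rows in a set $S$. On $\mathcal B_T$, for fixed $T_0\le|\tau|\le T$, a uniformly random set $S$ of size $m$ has $\cE(V_S\tau)\ge\kappa m/2$ except with probability $e^{-\Omega(m)}$, by Hoeffding's inequality. An $n^{-4}$-net of $\{|\tau|\le2T\}$ has $e^{o(m)}$ points. So for some $S$, the matrix $\tilde V_S$ lies in
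\[
\mathcal V=\{V_S:\ |V_S|\le2n^4,\ \cE(V_S\tau)\ge\kappa m/4\text{ for all }T_0\le|\tau|\le T\}.
\]
Let $I$ be the complement of $S$ among the rows of $V$. For some $\tau^*$ in a fixed $n^{-4}$-net of $\{T\le|\tau|\le2T\}$, we also have $\cE(\tilde V_I\tau^*)\le2\kappa n$. This implies $w(\tilde V_I)\ge e^{-\kappa n}$, where
\[
w(V_I)=\prod_{j\in I}\one\{|V_j|\le2n^4\}\,\frac{3+\cos(\tau^*\cdot V_j)}4 .
\]
There are $e^{o(n)}$ pairs $(S,\tau^*)$, so
\begin{equation}\label{eq:BT}
\PP(\mathcal B_T)\le e^{\kappa n+o(n)}\max_{S,\tau^*}\E\big[\one\{\|W'\|\le L\sqrt d\}\,\one\{\tilde V_S\in\mathcal V\}\,w(\tilde V_I)\big].
\end{equation}

From now on, $V$ is a variable of integration with columns $V^{(i)}$. Let $R$ have columns $(x_i-W')V^{(i)}-z_i$, and let $g$ denote the density of independent $\mathcal N(0,\eta^2)$ variables. Given $W'$ with $\|W'\|\le L\sqrt d$, the density of $\tilde V$ is $g(R)\prod_i\det(x_i-W')$. These matrices are positive definite, so
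\[
\prod_i\det(x_i-W')\le n^{Cm}\mathcal D,\qquad\text{where }\mathcal D=\prod_i\det(x_i-W_{II}).
\]
Fix $W_{SS}$, fix $W_{II}$ with $\|W_{II}\|\le L\sqrt d$, and fix $V_S\in\mathcal V$. With the expectation taken over $W_{IS}$, we claim that
\begin{equation}\label{eq:claim}
\mathcal D\int w(V_I)\,\E[g(R_I)g(R_S)]\,dV_I\le n^{Cm}(4/5)^{|I|/2}.
\end{equation}
Since $\vol\mathcal V\le n^{Cm}=e^{o(n)}$ and $\frac12\log\frac54>\kappa$, \eqref{eq:BT} and \eqref{eq:claim} give $\PP(\mathcal B_T)\le e^{-\Omega(n)}$.

By Fourier inversion for $g(R_S)$, the left side of \eqref{eq:claim} is at most
\begin{equation}\label{eq:Phi}
\int_{\R^{m\times c}}e^{-\eta^2|\vartheta|^2/2}|\Phi(\vartheta)|\,d\vartheta,\qquad
\Phi(\vartheta)=\mathcal D\int w(V_I)\,\E\big[g(R_I)e^{\ii\langle\vartheta,R_S\rangle}\big]dV_I .
\end{equation}
We bound $\Phi$ in two ways.

\medskip\noindent\textbf{Step 3: The bound $|\Phi(\vartheta)|\le(4/5)^{|I|}$.}
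We have $|\Phi(\vartheta)|\le\Phi(0)$. Moreover, $\Phi(0)$ is the expectation of $w$ at the random matrix with columns $G_i(z_{i,I}+W_{IS}V_S^{(i)}+\eta\xi_{i,I})$, where now $G_i=(x_i-W_{II})^{-1}$.

Let $y\in\{0,\pm1\}^I$ have independent entries, equal to $\pm1$ with probability $1/8$ each. Then $w(V_I)\le\E_y\exp(\ii y^TV_I\tau^*)$. For fixed $y$, the part of this phase that depends on $W_{IS}$ is
\[
\sum_{j\in I,\,l\in S}W_{jl}\,\alpha_j\cdot V_l,\qquad\alpha_j=\big(\tau_i^*(G_iy)_j\big)_{i\le c}.
\]
Since $|G_iy-y/x_i|\le Cd^{-3/2}|y|$, at least half of the $|y|^2$ indices in the support of $y$ satisfy $(G_iy)_j=y_j/x_i+O(d^{-3/2})$ for all $i$. For these indices $|\alpha_j|\asymp T/d$, which lies in $[T_0,T]$. By \eqref{eq:cf} and $V_S\in\mathcal V$, each such row contributes a factor at most $e^{-\beta\kappa m/4}$. Hence
\[
\Phi(0)\le\E_ye^{-\beta\kappa m|y|^2/8}=\big(3/4+o(1)\big)^{|I|}\le(4/5)^{|I|}.
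\]

\medskip\noindent\textbf{Step 4: Integration over $\vartheta$.}
Let $b\in\{0,\pm1\}^m$ have independent entries, equal to $\pm1$ with probability $\beta/2$ each. Their characteristic function is the middle term of \eqref{eq:cf}. Define a measure on $\{0,\pm1\}^m$ by
\[
\nu(db)=\eta^{-c}\exp\big(-|V_S^Tb|^2/2\eta^2\big)\,\PP(db).
\]
Apply Fourier inversion to $g(R_I)$ in \eqref{eq:Phi}, with a frequency $\alpha_j\in\R^c$ for row $j$. Up to sign, the entry $W_{jl}$ then has coefficient $\alpha_j\cdot V_l+\vartheta_l\cdot V_j$. After using \eqref{eq:cf}, the bound factorizes over $j\in I$:
\[
|\Phi(\vartheta)|\le\Big(n^C\int_{|v|\le2n^4}\int e^{-\eta^2|\alpha|^2/2}\,\E e^{\ii b\cdot(V_S\alpha+\vartheta v)}\,d\alpha\,dv\Big)^{|I|}.
\]
The integrand is nonnegative. Majorize the indicator of $|v|\le2n^4$ by $C\exp(-|v|^2/2n^8)$ and evaluate both Gaussian integrals. This gives $|\Phi(\vartheta)|\le\Psi(\vartheta)^{|I|}$, where $\Psi(\vartheta)=n^C\int e^{-|\vartheta^Tb|^2/2}\nu(db)$. Together with Step 3 and $2m\le|I|/2$,
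\[
|\Phi|\le(4/5)^{|I|/2}\min\{1,\Psi^{|I|/2}\}\le(4/5)^{|I|/2}\,\Psi^{2m}.
\]

Let $\mathsf B$ be the matrix with rows $b_1,\dots,b_{2m}$. It has integer entries, so the product of the nonzero eigenvalues of $\mathsf B^T\mathsf B$ is at least $1$. Therefore
\begin{equation}\label{eq:rank}
\int e^{-\eta^2|\vartheta|^2/2}\Psi^{2m}d\vartheta
\le n^{Cm}\int\det(\eta^2+\mathsf B^T\mathsf B)^{-c/2}d\nu^{\otimes2m}
\le n^{Cm}\sum_{k=0}^m\eta^{-ck}\,\nu^{\otimes2m}(\dim\ker\mathsf B=k).
\end{equation}

We next show that every subspace $H\subset\R^m$ of codimension at least $k\ge0$ satisfies
\begin{equation}\label{eq:nuH}
\nu(H)\le n^Ce^{-\Omega(\beta k)}.
\end{equation}
Let $h$ be an $m\times k$ matrix with orthonormal columns in $H^\perp$, and with rows $h_l$. For a standard Gaussian $\xi\in\R^k$, we have $\one_H(b)\le e^{-|h^Tb|^2/2}=\E_\xi e^{\ii b\cdot h\xi}$. Thus
\[
\nu(H)\le\int e^{-\eta^2|\alpha|^2/2}\,\E_\xi\exp\big(-\beta\cE(V_S\alpha+h\xi)\big)\,d\alpha .
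\]
The function $\xi\mapsto\cE(V_S\alpha+h\xi)^{1/2}$ is $1$-Lipschitz. Since $|h_l|\le1$ and $\sum_l|h_l|^2=k$,
\[
\E_\xi\,\cE(V_S\alpha+h\xi)=\sum_{l\in S}\big(1-e^{-|h_l|^2/2}\cos(\alpha\cdot V_l)\big)\ge\max\{k/3,\ \cE(V_S\alpha)/2\}.
\]
Apply (F5), and split the integral at $|\alpha|=T_0$ and $|\alpha|=T$. We obtain
\[
\nu(H)\le Ce^{-\Omega(\beta k)}\big(T_0^c+T^ce^{-\Omega(\beta m)}+\eta^{-c}e^{-d/4}\big),
\]
which proves \eqref{eq:nuH}.

If $\dim\ker\mathsf B=k$, then at least $m$ of the $2m$ rows lie in the span of the preceding rows, and each such span has codimension at least $k$. Choose these rows and integrate from the last row to the first. By \eqref{eq:nuH},
\[
\nu^{\otimes2m}(\dim\ker\mathsf B=k)\le4^mn^{Cm}e^{-\Omega(\beta km)}.
\]
As $\log(1/\eta)=o(\beta m)$, the right side of \eqref{eq:rank} is at most $n^{Cm}$. This proves \eqref{eq:claim}.
\end{proof}

\section{From polynomial to exponentially small scales}\label{app:scale}

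We keep $\cU$, $x_i$, $T_0$ and $T_1$ from Appendix \ref{app:structure}. Here $G_i=(x_i-\bA')^{-1}$, and $\mathcal A$ is the event that $\|W'\|\le L\sqrt d$ and $\|G_i\|\le n$ for all $i$. For $u\in\cU$, let $a_u$ be the row of $u$ in $\bA$ with the columns in $\cU$ deleted. On $\mathcal A$, let $Y$ be the vector of the forms
\[
Y_{iuu'}=a_u^TG_ia_{u'},\qquad 1\le i\le c,\quad u\le u'\text{ in }\cU .
\]
A \emph{weight} is a polynomial in the entries of $\bA$, of bounded degree and with coefficients at most $n^C$.

\begin{lemma}\label{lem:forms}
If $\Pi$ is a weight and $nT_0\le|\xi|\le T_1/2$, then $|\E[\one_{\mathcal A}\Pi e^{\ii\xi\cdot Y}]|\le\exp(-\Omega(d^{1-\gamma}))$.
\end{lemma}
\begin{proof}[Proof of Lemma \ref{lem:forms}]
We may assume that $\Pi$ is a product of entries. Choose $u\le u'$ so that the vector with entries $\tau_i=(1+\one\{u=u'\})\xi_{iuu'}$ has $T_0\le|\tau|\le T_1$, and put $H=\sum_i\tau_iG_i$. Split the vertices that are outside $\cU$ and do not occur in $\Pi$ into sets $J$ and $J'$, with $|J|=\lfloor\kappa n/5\rfloor$.

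Condition on all entries except $(a_{u'})_J$ and $(a_u)_{J'}$, and apply (F2) to these two groups. Only the bilinear term of the phase survives. With $b$ and $b'$ the differences of two copies of each group, extended by zero,
\[
|\E[\one_{\mathcal A}\Pi e^{\ii\xi\cdot Y}]|^4\le\E\big[\one_{\mathcal A}e^{\ii b'\cdot Hb}\big]\le\E\big[\one_{\mathcal A}\exp\big(-2\delta^2\omega\,\cE((Hb)_{J'})\big)\big].
\]
The vector $b$ is independent of $\bA'$, and it vanishes with probability $e^{-\Omega(d)}$. Fix $b\ne0$.

On $\mathcal A$, we have $G_ib=(x_i-W')^{-1}(b+p_i)$, where $p_i=P'G_ib$ is constant on communities and $|p_i|\le n^3$. Take a $T_1^{-1}$-net of all such $(p_1,\dots,p_c)$. It has $\exp(O(d^{1-2\gamma}))$ points. At each point, the vectors $z_i=b+p_i$ satisfy the hypotheses of Proposition \ref{prop:structure}, because $b$ takes both a zero and a nonzero value in some community.

By a union bound, outside an event of probability $\exp(-\Omega(d^{1-\gamma}))$, we have $\cE(Hb)\ge0.9\kappa n$ on $\mathcal A$. Then $\cE((Hb)_{J'})\ge\kappa n/3$, and the lemma follows.
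\end{proof}

Fix a smooth probability density $\chi$ supported in $[-1,1]^c$, and define
\[
p_\eta(x)=\eta^{-c}\,\E\chi\big((x-\bl)/\eta\big),\qquad\eta_*=\exp(-d^{1-4\gamma}).
\]

\begin{lemma}\label{lem:scale}
For every $B$ and every sufficiently large fixed $A$, we have $\sup_x|p_{\eta_*}(x)-p_{n^{-A}}(x)|\le n^{-B}$.
\end{lemma}
\begin{proof}[Proof of Lemma \ref{lem:scale}]
Let $\eta\in\{\eta_*,n^{-A}\}$. By \eqref{eq:good}, $\eta^{-c}\PP(W\text{ is not good})$ is negligible. So we may assume $|x_i-d\theta_i|\le\delta d/8$ for all $i$.

\medskip\noindent\textbf{Step 1: Schur complements.}
Since $e_i$ is a unit vector that is constant on communities, some $u_i\in\cU$ has $e_i(u_i)^2\ge1/n$. Let $\bA^{(i)}$ be $\bA$ with the vertex $u_i$ deleted. On $\mathcal A$, define the $c\times c$ matrix
\[
F_i=x_i-\bA_{\cU\cU}-(a_u^TG_ia_{u'})_{u,u'\in\cU},
\]
and let $F_i^\circ$ be $F_i$ with row and column $u_i$ deleted. When $\det F_i^\circ\ne0$, put
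\[
\Theta_i=e_i(u_i)^2\,\frac{\det F_i}{\det F_i^\circ}=e_i(u_i)^2\,\frac{\det(x_i-\bA)}{\det(x_i-\bA^{(i)})}.
\]
Let $Y^\circ$ be $Y$ without the $c$ coordinates $Y_{iu_iu_i}$. Given $\bA_{\cU\cU}$, the matrix $F_i^\circ$ depends only on $Y^\circ$, and
\begin{equation}\label{eq:Theta}
\Theta_i=-e_i(u_i)^2\,Y_{iu_iu_i}+h_i(Y^\circ),
\end{equation}
where $h_i$ is rational with denominator $\det F_i^\circ$.

For each value of $\bA_{\cU\cU}$, take a smooth cutoff $0\le\varrho_0(Y^\circ)\le1$ whose derivatives of each fixed order are at most $n^C$. We require that it equal $1$ when $|Y^\circ|\le n^3$ and all $|\det F_i^\circ|\ge n^{-c}$. We also require that it vanish when $|Y^\circ|\ge2n^3$ or some $|\det F_i^\circ|\le n^{-c}/2$. Put $\varrho=\one_{\mathcal A}\,\varrho_0(Y^\circ)$.

\medskip\noindent\textbf{Step 2: The law of $\Theta$ is smooth.}
Let $T_2=\exp(d^{1-3\gamma})$ and $n^3T_0\le|\tau|\le T_2$. Integration by parts bounds the Fourier transform of $\varrho_0e^{\ii\tau\cdot h}$ at $\xi^\circ$ by $(nT_2)^C(1+|\xi^\circ|)^{-1-\dim Y^\circ}$. Insert its Fourier representation and use \eqref{eq:Theta}. Lemma \ref{lem:forms} applies when $|\xi^\circ|\le T_1/4$, because the frequency of the coordinates $Y_{iu_iu_i}$ has size at least $|\tau|/n$. Larger $\xi^\circ$ contribute at most $(nT_2)^C/T_1$. The indicator of each value of $\bA_{\cU\cU}$ is itself a weight. Hence, for every weight $\Pi$,
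\[
|\E[\varrho\,\Pi e^{\ii\tau\cdot\Theta}]|\le\exp(-\Omega(d^{1-2\gamma})).
\]
For a fixed smooth function $f$ with compact support, Fourier inversion now gives
\begin{equation}\label{eq:flat}
\eta^{-c}\,\E[\varrho\,\Pi f(\Theta/\eta)]=\frac{\hat f(0)}{(2\pi)^c}\int_{|\tau|\le n^3T_0}\E[\varrho\,\Pi e^{\ii\tau\cdot\Theta}]\,d\tau+O(n^{C-A}),
\end{equation}
with $C$ independent of $A$. Indeed, we use $\hat f(\eta\tau)=\hat f(0)+O(\eta|\tau|)$ for $|\tau|\le n^3T_0$, and the preceding bound up to $T_2$. The range $|\tau|>T_2$ contributes $O(n^C\eta^{-c-1}/T_2)$, which is negligible. The main term of \eqref{eq:flat} does not depend on $\eta$. Taking $\Pi=1$ and a majorant $f$, we also get
\begin{equation}\label{eq:upper}
\eta^{-c}\,\E[\varrho\,\one\{|\Theta|_\infty\le2\eta\}]\le C(n^3T_0)^c .
\end{equation}

\medskip\noindent\textbf{Step 3: From $\Theta$ to $\bl$.}
Let $B'=B+c(A_0+3)+1$ and $A\ge B'+1$. By Lemma \ref{lem:pert}(a) and (b), there are weights $\zeta_i$ such that, for good $W$,
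\[
\tilde e_i(u_i)^2/e_i(u_i)^2=1+\zeta_i+O(n^{-B'}),\qquad\zeta_i=O(d^{-\gamma}).
\]
Assume that $W$ is good. For $|z-d\theta_i|\le\delta d/4$, Cramer's rule and the spectral theorem give
\begin{equation}\label{eq:cramer}
(z-\lambda_i)\,\frac{\det(z-\bA^{(i)})}{\det(z-\bA)}=\tilde e_i(u_i)^2+O(|z-\lambda_i|/d).
\end{equation}
So $\bA^{(i)}$ has no eigenvalue within $\Omega(d/n)$ of $\lambda_i$. By interlacing,
\[
\lambda_i(\bA')\le\lambda_i(\bA^{(i)})\le\lambda_i-\Omega(d/n).
\]
The other eigenvalues of $\bA'$ are at distance $\Omega(d)$ from $x_i$, since deleting $\cU$ is a perturbation of norm $O(\sqrt d)$.

If $|x-\bl|_\infty\le5\eta$, it follows that $G_i$ and $(x_i-\bA^{(i)})^{-1}$ have norm at most $n$. The latter contains $(F_i^\circ)^{-1}$ as a submatrix, so $\varrho=1$. Next, whenever $\varrho\ne0$, \eqref{eq:cramer} at $z=x_i$ gives
\[
x_i-\lambda_i=\Theta_i\big(1+\zeta_i+O(n^{-B'})+O(n|x_i-\lambda_i|)\big).
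\]
Thus $|x-\bl|_\infty\le\eta$ implies $\varrho=1$ and $|\Theta|_\infty\le2\eta$. Conversely, $\varrho\ne0$ and $|\Theta|_\infty\le2\eta$ imply $|x-\bl|_\infty\le5\eta$, and so $\varrho=1$.

Expand $\chi(y_1(1+\zeta_1),\dots,y_c(1+\zeta_c))$ in $\zeta$, at $y=\Theta/\eta$, to a fixed order $q\ge B'/(\gamma\delta)$. With multi-indices $j$ and $\chi_j(y)=y^j\partial^j\chi(y)/j!$, we obtain for all good $W$
\[
\chi\Big(\frac{x-\bl}\eta\Big)=\sum_{|j|<q}\varrho\,\zeta^j\chi_j(\Theta/\eta)+O(n^{-B'})\,\varrho\,\one\{|\Theta|_\infty\le2\eta\}.
\]
All terms are at most $n^C$ when $W$ is not good. Multiply by $\eta^{-c}$ and take expectations. By \eqref{eq:flat} and \eqref{eq:upper}, $p_\eta(x)$ is within $O(n^{-B-1}+n^{C-A})$ of a number that does not depend on $\eta$. Taking $A$ large finishes the proof.
\end{proof}

\section{Proof of Theorem \ref{thm:main}(i)}\label{app:final}

Let $U$ have density $\chi$ and be independent of the graph. Then $Z+\eta\omega^{-1/2}U$ has density $f_\eta(z)=\omega^{c/2}p_\eta(\E\bl+\sqrt\omega z)$, with Fourier transform $\varphi(t)\hat\chi(\eta\omega^{-1/2}t)$.

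First take $\eta=n^{-A}$ with $A$ large. Lemma \ref{lem:low} handles $|t|\le n^\sigma$, where $\hat\chi(\eta\omega^{-1/2}t)=1+O(n^{2-A})$. Lemma \ref{lem:poly} handles $n^\sigma\le|t|\le n^{2A}$. The range $|t|>n^{2A}$ is negligible because $\hat\chi$ decays faster than any power, and $\hat\psi_r$ has a negligible integral over $|t|>n^\sigma$. By Fourier inversion, $\sup|f_{n^{-A}}-\psi_r|=O(N^{-(r+1)/2})$. Lemma \ref{lem:scale} with $B=r+1$ then gives
\[
\sup|f_{\eta_*}-\psi_r|=O(N^{-(r+1)/2}).
\]

For a bounded box $\cR$, let $\cR^+$ and $\cR^-$ be obtained by moving every face outward and inward by $\eta_*\omega^{-1/2}$. Then $\int_{\cR^-}f_{\eta_*}\le\PP(Z\in\cR)\le\int_{\cR^+}f_{\eta_*}$. Since $\psi_r$ is bounded,
\begin{equation}\label{eq:sandwich}
\Big|\PP(Z\in\cR)-\int_\cR\psi_r\Big|\le CN^{-(r+1)/2}\vol\cR^++C\vol(\cR^+\setminus\cR^-).
\end{equation}
If all sides are at least $\exp(-d^{1-5\gamma})=\exp(-d^{1-\varepsilon})$, then $\vol(\cR^+\setminus\cR^-)/\vol\cR$ is negligible. This gives the bound $CN^{-(r+1)/2}\vol\cR$.

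Finally, let $\cR$ be any box. Apply \eqref{eq:sandwich}, with $r+1$ in place of $r$, to the intersection of $\cR$ with the centered cube of volume $N^{1/2}$. The error is $O(N^{-(r+1)/2})$. By (ii), every fixed moment of $Z$ is bounded, so both $Z$ and $|\psi_{r+1}|$ give negligible mass to the complement of the cube. Also $\int|\psi_{r+1}-\psi_r|=O(N^{-(r+1)/2})$. This gives the bound $CN^{-(r+1)/2}$ and proves \eqref{eq:main}. \qed

\end{document}
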